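\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\HH}{\mathcal H}
\newcommand{\tmax}{\overline\tau}
\newcommand{\tmin}{\underline\tau}

\title{\Large\bf On the optimal rate of inertial-like proximal point methods with periodic step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inertial-like proximal method applies a forward-backward step to a convex combination of the last two iterates. We determine how fast it can be for every periodic sequence of step sizes. The best worst-case residual after $n$ steps has order $1/(\sqrt n+\delta n)$, where $\delta$ is the relative difference between the sums of the odd-numbered and the even-numbered steps in a period. Thus no choice of weights accelerates a constant step, or any pattern of odd period, whereas two alternating steps, however close, admit the rate $1/n$. The upper bound holds for all $n$ with one explicit sequence of weights. For these weights the iterates converge weakly, and the residual is $o(1/n)$ if $\delta>0$. The lower bound extends to arbitrary step sizes, in terms of the $2$-variation of their alternating sums.

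\vskip.15in\noindent
{\em Mathematics Subject Classification:} 47H05; 47J25; 65K15; 90C60.

\noindent
{\em Keywords:} inertial-like methods; forward-backward splitting; periodic step sizes; worst-case rates.
\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space, $A:\HH\to2^{\HH}$ and $B:\HH\to\HH$.

(1) $A$ is {\it monotone} if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. It is {\it maximal monotone} if, in addition, it has no proper monotone extension.

(2) $B$ is {\it $\gamma$-cocoercive} if $\langle Bx-By,x-y\rangle\ge\gamma\|Bx-By\|^2$ for all $x,y$.

For $A$ maximal monotone and $B$ $\gamma$-cocoercive, consider the {\it null point problem}
\begin{equation}\label{P}
0\in(A+B)x .
\end{equation}
Its solution set $\Omega$ is the fixed point set of each forward-backward map
\[
T_\tau=J^A_\tau(I-\tau B),\qquad J^A_\tau=(I+\tau A)^{-1},\qquad \tau>0.
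\]
We measure accuracy by the {\it residual} $\res(x)=\dist(0,(A+B)x)$.

For the proximal point method with a constant step, the residual is $O(n^{-1/2})$ by Br\'ezis and Lions \cite{BL}, and Gu and Yang \cite{GY} found the exact worst case, which has this order. Sabach and Shtern \cite{SS} and Lieder \cite{Li} obtained the rate $O(1/n)$ for Halpern's iteration \cite{Ha}, which pulls every iterate towards a fixed anchor. Park and Ryu \cite{PR} showed that this is optimal for deterministic methods that query one nonexpansive map. Kim \cite{Ki} reached the same rate by supplementing inertia with a correction term, without which his method can diverge. Correction terms also appear in the methods of Bo\c t and Nguyen \cite{BN} and Bo\c t, Nguyen and Zong \cite{BNZ}, which have residual $o(1/n)$ and weakly convergent iterates, and in the finite-horizon methods of Yoon et al.\ \cite{YKSR}. Attouch and Peypouquet \cite{AP} use instead proximal parameters that tend to infinity.

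Starting from the inertial method of Alvarez and Attouch \cite{AA}, Tang and Zhang \cite{TZ} proposed the {\it inertial-like} method
\begin{equation}\label{IL}
w_n=x_{n-1}+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=T_{\tau_n}w_n,\qquad n\ge1,
\end{equation}
with $\theta_n\in[0,1]$ and with $\tau_n$ in a compact subset of $(0,2\gamma)$. It is a mean value iteration in the sense of \cite{CG}, with momentum $\theta_n-1\in[-1,0]$. Negative momentum has also been studied for gradient descent-ascent, by Gidel et al.\ \cite{Gi} and by Shugart, Wang and Altschuler \cite{SWA}. The latter prove a gradient norm of order $n^{-1/2}$ for convex-concave problems and ask whether acceleration is possible in their setting. For gradient descent on convex functions, nonconstant steps alone can improve the rate \cite{AlP,Gr}, by means of occasional steps beyond the stability limit.

The method \eqref{IL} has no anchor, correction term, extrapolation or long step. No rate is proved in \cite{TZ}, but the experiments there show that for $\theta_n\equiv0$ the iterates split into two alternating families. One family uses the odd-numbered step sizes and the other uses the even-numbered ones. They can therefore move at different speeds, which suggests the following question.

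\vskip1mm
{\bf Question 1.1.} For which step sizes $\{\tau_n\}$ can weights $\theta_n\in[0,1]$ improve on the order $n^{-1/2}$, and what is then the best order?
\vskip1mm

We answer this for all periodic step sizes. Let $2m$ be an even period and put
\begin{equation}\label{delta}
\delta=\frac{|\tau_1-\tau_2+\dots+\tau_{2m-1}-\tau_{2m}|}{\tau_1+\tau_2+\dots+\tau_{2m}} .
\end{equation}
Then {\it the best worst-case residual has order $1/(\sqrt n+\delta n)$}, uniformly in $n$ and $\delta$. When $\delta>0$, the method \eqref{IL} achieves the rate $o(1/n)$ and the weak convergence known from \cite{BN,BNZ}, on the whole range $\tau_n<2\gamma$. We are not aware of a published bound with exponent above $1/2$ for \eqref{IL} under the parameter restrictions of \cite{TZ}.

Section 2 contains three lemmas. Section 3 gives the weights and proves the upper and lower bounds. Section 4 applies the result to constrained convex optimization and variational inequalities, and Section 5 works out examples.

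\section{Preliminaries}

For standard facts on monotone operators we refer to \cite{BC}. In particular, $A+B$ is maximal monotone, so its graph is sequentially closed in the weak-strong topology. The maps $J_\tau^A$ are nonexpansive, and so is $I-\tau B$ for $0<\tau\le2\gamma$. We often use
\begin{equation}\label{id}
\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2 .
\end{equation}
In this section all step sizes lie in $(0,\tmax]$, where $\tmax<2\gamma$, and $\nu=1-\tmax/(2\gamma)$.

\begin{lemma}\label{L1}
Let $y=T_\tau w$, $y'=T_{\tau'}w'$, $r=w-y$ and $r'=w'-y'$. Then
\begin{itemize}
\item[(i)] $\langle r/\tau-r'/\tau',\,y-y'\rangle\ge-\|r-r'\|^2/(4\gamma)$;
\item[(ii)] if $\tau=\tau'$, then $\|y-y'\|^2\le\|w-w'\|^2-\nu\|r-r'\|^2$;
\item[(iii)] $\res(y)\le\|r\|/\tau$, and $\|x-T_\tau x\|\le\tau\res(x)$ for every $x$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $r/\tau-Bw\in Ay$, and likewise for $y'$. So the left side of (i) is at least
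\[
\langle Bw-Bw',y-y'\rangle\ge\gamma\|Bw-Bw'\|^2-\langle Bw-Bw',r-r'\rangle\ge-\frac{\|r-r'\|^2}{4\gamma}.
\]
For (ii), expand $\|(y-y')+(r-r')\|^2$ and use (i). For (iii), note that $(I-\tau B)w-(I-\tau B)y$ belongs to $\tau(A+B)y$, and that $g\in(A+B)x$ implies $x=J_\tau^A(x-\tau Bx+\tau g)$.
\end{proof}

The next lemma is a form of the averaging argument used in ergodic theorems such as \cite{Pa}.

\begin{lemma}\label{L2}
For $1\le i\le m$ let $y_i=T_{\tau_i}w_i$, $r_i=w_i-y_i$ and $t_i>0$. Put $\bar y=\sum t_i\tau_iy_i/\sum t_i\tau_i$. Then
\[
\nu\sum t_i\|r_i\|^2\le\sum t_i\big(\|w_i-\bar y\|^2-\|y_i-\bar y\|^2\big).
\]
If $w_{i+1}=y_i$ for all $i<m$, then $\max_i\|r_i\|\le(2m/\nu)\|w_1-y_m\|$.
\end{lemma}

\begin{proof}
Let $\pi_i=t_i\tau_i/\sum t_j\tau_j$. Multiply Lemma \ref{L1}(i) for the pair $(i,j)$ by $\pi_i\pi_j/2$ and sum. This gives
\[
\sum\pi_i\langle r_i/\tau_i,\,y_i-\bar y\rangle\ge-\frac1{4\gamma}\sum\pi_i\|r_i\|^2 .
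\]
The first claim follows from $\|w_i-\bar y\|^2-\|y_i-\bar y\|^2=2\langle r_i,y_i-\bar y\rangle+\|r_i\|^2$. For the second, take $t_i=1$. The right side then telescopes, and it is at most $2m\max_i\|r_i\|\cdot\|w_1-y_m\|$.
\end{proof}

\begin{lemma}[Opial \cite{Op}]\label{L3}
Let $\emptyset\ne\Omega\subset\HH$. Suppose that $\|x_n-z\|$ converges for each $z\in\Omega$ and that all weak sequential cluster points of $\{x_n\}$ lie in $\Omega$. Then $\{x_n\}$ converges weakly to a point of $\Omega$.
\end{lemma}

\section{Main Results}

\subsection{Motivation of the Weights}

This subsection is informal and is not used in the proofs. If the even-numbered steps could be skipped, one family of iterates would stand still and could serve as a Halpern anchor for the other. With step sizes bounded below, both families move. However, the slow modes of \eqref{P} are rotations, and two families that rotate at different speeds fall out of phase. Averaging them then produces cancellation. A weight $1/h$ lets them drift apart for about $h$ steps, which is the right time to cancel a rotation whose period is about $\delta h$ steps.

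We therefore sweep through the time scales from long to short, and we repeat the sweep on each dyadic block of indices. (Coefficients that depend on the remaining time also occur in \cite{YKSR}.) For nonlinear operators the scales interact, and losing a constant factor at each scale would cost a power of $n$. The main task is to pass from one scale to the next with summable errors.

\subsection{Conventions and the Algorithm}

{\bf C1:} $A$ is maximal monotone, $B$ is $\gamma$-cocoercive and $\Omega\ne\emptyset$. We fix $z\in\Omega$ and put $R=\max\{\|x_0-z\|,\|x_1-z\|\}$.

\noindent
{\bf C2:} $\{\tau_n\}$ has period $2m$, minimum $\tmin>0$ and maximum $\tmax<2\gamma$. We put $\nu=1-\tmax/(2\gamma)$ and
\[
a=\tau_1+\tau_3+\dots+\tau_{2m-1},\qquad b=\tau_2+\tau_4+\dots+\tau_{2m},\qquad \lambda=\frac{b-a}{a+b},\qquad\delta=|\lambda| .
\]
In this section, the letter $C$ and the constants implied by $O(\cdot)$ depend only on $m$ and on upper bounds for $\tmax/\tmin$ and $1/\nu$. They do not depend on $\delta$.

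\vskip3mm\hrule\vskip1.5mm
\noindent{\bf Algorithm 3.1}
\vskip1.5mm\hrule\vskip2mm
{\bf Initialization:} Take any $x_0,x_1\in\HH$.

{\bf Iterative Step (cycle $k\ge1$):} Let $N$ be the least power of $2$ greater than $k$, and set
\[
h_k=2+\frac{(N-k)^2}{2N},\qquad\kappa_k=\frac1{h_k}.
\]
Perform \eqref{IL} for $n=2m(k-1)+1,\dots,2mk$. Use $\theta_n=\kappa_k$ in the first two of these steps and $\theta_n=0$ in the others.
\vskip2mm\hrule\vskip3mm

For two alternating step sizes the rule is simply $\theta_{2k-1}=\theta_{2k}=\kappa_k$.

\subsection{Convergence Analysis}

\begin{theorem}\label{T1}
Under {\bf C1}--{\bf C2}, the sequence generated by Algorithm 3.1 converges weakly to a point of $\Omega$, and
\begin{equation}\label{upper}
\res(x_{n+1})\le\frac{CR}{\tmax\,(\sqrt n+\delta n)}\qquad\text{for all }n\ge1 .
\end{equation}
Moreover, $(\sqrt n+\delta n)\res(x_{n+1})\to0$.
\end{theorem}

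\begin{proof}
Cycle $k$ starts from $p_k=x_{2m(k-1)}$ and $q_k=x_{2m(k-1)+1}$. Let $p_k'$ be the output of its first step, and write
\begin{gather*}
u_k=p_{k+1}-p_k,\qquad v_k=q_{k+1}-q_k,\qquad u_k'=p_k'-p_k,\\
D_k=q_k-p_k,\qquad W_k=\kappa_kD_k,\qquad e_k=\|u_k\|+\|v_k\| .
\end{gather*}
The odd-numbered steps of the cycle form a chain of forward-backward steps from $p_k+W_k$ to $p_{k+1}$. The even-numbered steps form a chain from $q_k+\kappa_k(p_k'-q_k)$ to $q_{k+1}$.

Put $r_n=w_n-x_{n+1}$, and let $\sigma_k$ be the largest $\|r_n\|$ in cycle $k$. Let $U_k$ and $V_k$ be the sums of the $r_n$ over the odd and the even steps of the cycle. Then
\begin{equation}\label{UV}
U_k=W_k-u_k,\qquad V_k=-W_k+\kappa_ku_k'-v_k .
\end{equation}
Since $W_k-u_k'$ is the first $r_n$ of the cycle, it follows that
\begin{equation}\label{easy}
e_k+\|u_k'\|\le C(\sigma_k+\|W_k\|).
\end{equation}
Likewise, every point of the odd chain is within $C(\sigma_k+\|W_k\|)$ of $p_k$, and every point of the even chain is within that distance of $q_k$. Note that $\kappa_k\le1/2$.

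\vskip2mm
{\bf Step 1. Summability and weak convergence.} Let $\phi=\|\cdot-z\|^2$ and $\kappa=\kappa_k$. By \eqref{id} and Lemma \ref{L1}(ii),
\begin{align*}
\phi(p_{k+1})&=(1-\kappa)\phi(p_k)+\kappa\phi(q_k)-g_k,\\
\phi(q_{k+1})&=\kappa(1-\kappa)\phi(p_k)+(1-\kappa+\kappa^2)\phi(q_k)-g_k',
\end{align*}
where $g_k,g_k'\ge0$ and $g_k+g_k'\ge\nu\sigma_k^2+\frac12\kappa_k\|D_k\|^2$.

The map $t\mapsto\kappa(1-\kappa)+(1-\kappa)^2t$ is an increasing contraction with fixed point $\frac{1-\kappa}{2-\kappa}\in[\frac13,\frac12]$, so it sends $[\frac13,\frac12]$ into itself. By compactness there are $t_k\in[\frac13,\frac12]$ with $t_k=\kappa_k(1-\kappa_k)+(1-\kappa_k)^2t_{k+1}$ for all $k$. The numbers $\Psi_k=t_k\phi(p_k)+(1-t_k)\phi(q_k)$ satisfy
\[
\Psi_{k+1}=\Psi_k-t_{k+1}g_k-(1-t_{k+1})g_k' .
\]
Hence $\Psi_k$ converges, $\sum(g_k+g_k')\le3R^2$, and
\begin{equation}\label{sum}
\sum_{k\ge1}\big(\sigma_k^2+\kappa_k\|D_k\|^2\big)\le CR^2 .
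\end{equation}

The difference $\chi_k=\phi(p_k)-\phi(q_k)$ satisfies $\chi_{k+1}=(1-\kappa_k)^2\chi_k-g_k+g_k'$. We have $\kappa_k\ge1/3$ infinitely often, so $\chi_k\to0$. Thus $\phi(p_k)$ and $\phi(q_k)$ have a common limit. Since $\sigma_k\to0$ and $W_k\to0$, the whole sequence $\|x_n-z\|$ converges. This holds for every $z\in\Omega$. Also $\res(x_n)\to0$ by Lemma \ref{L1}(iii), so all weak cluster points lie in $\Omega$. Lemma \ref{L3} gives weak convergence.

\vskip2mm
{\bf Step 2. A converse of \eqref{easy}.} We claim that
\begin{equation}\label{conv}
\sigma_k+\|W_k\|+\|u_k'\|\le Ce_k .
\end{equation}
Apply the second part of Lemma \ref{L2} to the odd chain and then to the even chain. By \eqref{UV} this gives $\sigma_k+\|u_k'\|\le C(e_k+\|W_k\|)$. It remains to bound $W_k$.

Apply the first part of Lemma \ref{L2} to all $2m$ steps of the cycle. Give weight $1$ to the first step and to the even steps, and weight $1-\kappa_k$ to the other odd steps. Put $\psi=\|\cdot-\bar y\|^2$ and use \eqref{id} for the first two inputs. The terms $\psi(p_k')$ cancel, and we obtain
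\[
\kappa_k(1-\kappa_k)\|D_k\|^2\le(1-\kappa_k)\big(\psi(p_k)-\psi(p_{k+1})\big)+\psi(q_k)-\psi(q_{k+1}).
\]
The four points on the right are within $C(\|D_k\|+\sigma_k)$ of $\bar y$. Therefore $\kappa_k\|D_k\|^2\le Ce_k(\|D_k\|+e_k)$. This yields $\|W_k\|\le Ce_k$ and proves \eqref{conv}.

\vskip2mm
In Steps 3--5 we fix a power of two $N\ge2$ and work on the {\it block} $N/2\le k<N$, where $\kappa_k$ is increasing. Put
\[
\rho=\rho_N=\|D_{N/2}\|+e_{N/2},\qquad\Gamma_N=\sum_{N/2\le k<N}\big(\sigma_k^2+\kappa_k\|D_k\|^2\big).
\]

{\bf Step 3. Comparison of the orbit with its shifts.} For $l\ge1$ let
\[
E_k(l)=(1-\kappa_{k+l-1})\|p_{k+l}-p_k\|^2+\|q_{k+l}-q_k\|^2 .
\]
We prove the following three estimates:
\begin{gather}
e_k\le C\rho_N\quad\text{and}\quad\rho_{2N}\le Ce_k\qquad(N/2\le k<N),\label{A}\\
\sum_{k=N/2}^{N-2}\Big(\kappa_k\|u_k-v_k\|^2+h_k\|W_{k+1}-W_k\|^2+\|u_{k+1}-u_k\|^2\Big)\le C\rho^2,\label{B}\\
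E_j(l)\le E_k(l)+Cl^2\Big(\kappa_j+\frac{j-k}N\Big)\rho^2\qquad(N/2\le k\le j\le N-2l).\label{C}
\end{gather}

Let $k$ and $k+l$ lie in the block, with $l=1$ or $2l\le N-k$. Write
\begin{gather*}
\kappa=\kappa_{k+l},\qquad\Delta=\kappa_{k+l}-\kappa_k,\\
P=p_{k+l}-p_k,\qquad Q=q_{k+l}-q_k,\qquad P'=p_{k+l}'-p_k' .
\end{gather*}
The first inputs of cycles $k+l$ and $k$ differ by $\xi+f$, and their second inputs differ by $\zeta+g$, where
\[
\xi=(1-\kappa)P+\kappa Q,\quad f=\Delta D_k,\quad\zeta=(1-\kappa)Q+\kappa P',\quad g=\Delta(u_k'-D_k).
\]
The two cycles use the same step sizes. So Lemma \ref{L1}(ii), applied along each chain, gives
\begin{gather*}
(1-\kappa)\|p_{k+l+1}-p_{k+1}\|^2+\kappa\|P'\|^2+\frac\nu{2m}\|U_{k+l}-U_k\|^2\le\|\xi+f\|^2,\\
\|q_{k+l+1}-q_{k+1}\|^2\le\|\zeta+g\|^2 .
\end{gather*}
By \eqref{id} and $\kappa_{k+l-1}\le\kappa\le1/2$,
\[
\|\xi\|^2+\|\zeta\|^2\le E_k(l)+\kappa\|P'\|^2-\frac\kappa2\big(\|P-Q\|^2+\|P'-Q\|^2\big).
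\]
In the cross terms the two products $\Delta\langle Q,D_k\rangle$ cancel:
\[
\langle\xi,f\rangle+\langle\zeta,g\rangle=\Delta\langle Q,u_k'\rangle+(1-\kappa)\langle P-Q,f\rangle+\kappa\langle P'-Q,g\rangle .
\]
Next, $\|f\|+\|g\|\le C\Delta h_ke_k$ by \eqref{conv}. We also have $h_k\le4h_{k+l}$ and $(h_k-h_{k+l})^2\le l^2(N-k)^2/N^2\le2l^2h_k/N$. Hence
\begin{equation}\label{fg}
\frac{\|f\|^2+\|g\|^2}\kappa\le C\,\frac{(h_k-h_{k+l})^2}{h_{k+l}}\,e_k^2\le\frac{Cl^2e_k^2}N .
\end{equation}
Adding the two chain inequalities and using Young's inequality, we get
\begin{equation}\label{energy}
E_{k+1}(l)+\frac\kappa4\|P-Q\|^2+\frac\nu{2m}\|U_{k+l}-U_k\|^2\le E_k(l)+C\Delta\|Q\|e_k+\frac{Cl^2e_k^2}N .
\end{equation}

Take $l=1$. Since $e_k^2/4\le E_k(1)\le e_k^2$, the right side is at most
\[
\big(1+C(\kappa_{k+1}-\kappa_k+1/N)\big)E_k(1).
\]
The product of these factors over the block is at most $C$. So $e_j\le Ce_k$ whenever $N/2\le k\le j<N$. To finish \eqref{A} we need $\rho_{2N}\le Ce_{N-1}$. As $h_{N-1}\le3$, \eqref{conv} gives $\|D_N\|\le\|D_{N-1}\|+e_{N-1}\le Ce_{N-1}$. By Lemma \ref{L1}(iii), $\res(p_N)$ and $\res(q_N)$ are at most $\sigma_{N-1}/\tmin$. The same lemma gives
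\[
\|w-T_\tau w\|\le2\|w-x\|+\tau\res(x)\qquad\text{for all }w,x.
\]
Applying this and Lemma \ref{L1}(iii) to the successive steps of cycle $N$, we find $\sigma_N\le C(\|D_N\|+\sigma_{N-1})$. Now \eqref{easy} and \eqref{conv} give $e_N\le Ce_{N-1}$, and \eqref{A} is proved.

Summing \eqref{energy} for $l=1$ shows that
\[
\sum_{k=N/2}^{N-2}\big(\kappa_{k+1}\|u_k-v_k\|^2+\|U_{k+1}-U_k\|^2\big)\le C\rho^2 .
\]
This implies \eqref{B}, in view of \eqref{fg} and the identities $W_{k+1}-W_k=\kappa_{k+1}(v_k-u_k)+f$ and $u_k=W_k-U_k$.

Finally, \eqref{C} follows by summing \eqref{energy}, because $\|Q\|\le Cl\rho$ and $\sum_{i=k}^{j-1}(\kappa_{i+l}-\kappa_i)\le l\kappa_{j+l}\le4l\kappa_j$.

\vskip2mm
{\bf Step 4. Comparison of the two families.} We compare them at two different times, as Crandall and Liggett \cite{CL} and Kobayashi \cite{Ko} compare two implicit Euler schemes. Let $k$ and $k+l$ lie in the block, where now $l$ may have either sign, and put $Y_{k,l}=p_{k+l}-q_k$.

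Let $i$ be an odd step of cycle $k+l$ and $j$ an even step of cycle $k$. By \eqref{conv} and \eqref{A}, the vectors $r_i$, $r_j$ and $x_{i+1}-x_{j+1}-Y_{k,l}$ are all $O(\rho)$. Lemma \ref{L1}(i) therefore gives
\[
\langle r_i/\tau_i-r_j/\tau_j,\,Y_{k,l}\rangle\ge-C\rho^2/\tmax .
\]
Multiply by $2\tau_i\tau_j/(a+b)$ and sum over $i,j$. The result is
\[
\langle(1+\lambda)U_{k+l}-(1-\lambda)V_k,\,Y_{k,l}\rangle\ge-C\rho^2 .
\]
By \eqref{UV}, this implies
\begin{multline}\label{cross}
2\lambda\langle u_{k+l},Y_{k,l}\rangle+(1-\lambda)\langle u_{k+l}-v_k,Y_{k,l}\rangle\\
\le\langle(1+\lambda)W_{k+l}+(1-\lambda)W_k,\,Y_{k,l}\rangle+C\kappa_k\rho\|Y_{k,l}\|+C\rho^2 .
\end{multline}

For $l=0$ we have $Y_{k,0}=-D_k$ and $v_k-u_k=D_{k+1}-D_k$, so
\[
\frac{1-\lambda}2\big(\|D_{k+1}\|^2-\|D_k\|^2\big)\le-2\kappa_k\|D_k\|^2+C(\delta+\kappa_k)\rho\|D_k\|+C\rho^2 .
\]
Put $G_k=h_k+\delta^2h_k^2$. Since $1/C\le(1-\lambda)/2\le1$, Young's inequality yields
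\[
\|D_{k+1}\|^2\le\big(1-\tfrac32\kappa_k\big)\|D_k\|^2+C\kappa_kG_k\rho^2 .
\]
Inside the block $h_{k+1}\ge h_k-\frac12$, and hence $G_{k+1}\ge(1-\kappa_k)G_k$. By induction from $\|D_{N/2}\|\le\rho$,
\begin{equation}\label{D}
\|D_k\|^2\le C(h_k+\delta^2h_k^2)\rho^2\qquad(N/2\le k<N).
\end{equation}

{\bf Step 5. The gain over one block.} Let $\eta\le1/4$ be a power of $1/2$. We prove, with $C$ independent of $\eta$, that
\begin{equation}\label{gain}
\rho_{2N}^2\le C\eta\rho_N^2+\frac{C\eta^{-13}\,\Gamma_N}{N+\delta^2N^2}.
\end{equation}

{\bf Case 1:} $\delta^2N<\eta^{-9}$. By \eqref{A} and \eqref{easy}, $\rho_{2N}^2\le C\min e_k^2\le C\Gamma_N/N$, where the minimum is over the block. This implies \eqref{gain}.

\vskip1mm
{\bf Case 2:} $\delta^2N\ge\eta^{-9}$. For a power of two $S$ put
\[
H=H_S=\frac{S^2}N,\qquad\varepsilon=\varepsilon_S=\Big(\frac SN\Big)^{1/4},\qquad\mu_S=\varepsilon_S+\frac1{\delta H_S},
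\]
so that $H=\varepsilon^4S$. Call $S$ {\it admissible} if $\varepsilon_S\le\eta$ and $\delta^2H_S\ge1/\eta$. The admissible values are the powers of two from $S_0=\eta^4N$ down to some $S_*$, and $\delta^2H_{S_*}<4/\eta$. Summing two geometric series gives
\begin{equation}\label{mu}
\sum_{S\text{ admissible}}\mu_S\le C\eta .
\end{equation}

Let $S$ be admissible, and let $\av_S$ denote the mean over $k$ in the window $I_S=\{k:S<N-k\le2S\}$. The larger window $I_S^+=\{k:S/2\le N-k\le3S\}$ lies in $[N/2,N-2]$. By \eqref{D},
\begin{equation}\label{win}
H/8\le h_k\le7H,\qquad\|D_k\|\le C\delta H\rho,\qquad\|W_k\|\le C\delta\rho\qquad(k\in I_S^+).
\end{equation}
Define
\[
M_S(L)=\frac1{L^2}\av_S\|p_{k+L}-p_k\|^2,\qquad\beta_S=\frac1\lambda\av_S\langle W_k,u_k\rangle .
\]

{\it (a) The mean squared speed $M_S(L)$ hardly depends on $L$.} We claim that
\begin{equation}\label{key}
|M_S(L)-\beta_S|\le C\mu_S\rho^2\qquad\text{for all integers }L\in[\delta H/\varepsilon,\ 8\delta H/\varepsilon].
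\end{equation}
Such an $L$ satisfies $1/\varepsilon\le L\le8\delta\varepsilon^3S\le S/8$. Thus all indices used below lie in $I_S^+$, where $\|D_k\|\le C\varepsilon L\rho$, and all the vectors $Y_{k,l}$ that occur are $O(L\rho)$.

Let $-L\le l<L$ and $F(l)=\av_S\|Y_{k,l}\|^2$. We average \eqref{cross} over $I_S$. For the left side, use
\begin{align*}
2\langle u_{k+l},Y_{k,l}\rangle&=\|Y_{k,l+1}\|^2-\|Y_{k,l}\|^2+O(\rho^2),\\
2\langle u_{k+l}-v_k,Y_{k,l}\rangle&=\|Y_{k+1,l}\|^2-\|Y_{k,l}\|^2+O(\rho^2).
\end{align*}
The second line telescopes in $k$. So the mean of the left side is
\[
\lambda\big(F(l+1)-F(l)\big)+O\big((1+L^2/S)\rho^2\big).
\]

For the right side, let $|i|,|j|\le L$. By \eqref{B}, \eqref{win} and the Cauchy--Schwarz inequality,
\[
\av_S\|W_{k+i}-W_{k+j}\|\le\frac{2L}S\sum_{k\in I_S^+}\|W_{k+1}-W_k\|\le\frac{CL\rho}{\sqrt{SH}}\le C\delta\varepsilon\rho .
\]
Shifting the window by $j$ changes the mean of $\langle W_k,u_k\rangle$ by at most $C(L/S)\delta\rho^2$. Hence
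\[
\av_S\langle W_{k+i},u_{k+j}\rangle=\lambda\beta_S+O(\delta\varepsilon\rho^2).
\]
Now $Y_{k,l}+D_k=p_{k+l}-p_k$ equals $\sgn(l)$ times a sum of $|l|$ vectors $u_{k+j}$. So the mean of the right side of \eqref{cross} is
\[
2\lambda\beta_Sl+O\big((\delta\varepsilon L+\delta^2H+L/H+1)\rho^2\big).
\]

All the error terms are $O(\delta L\mu_S\rho^2)$, because $1\le\delta^2H\le\delta\varepsilon L$ and $L^2/S\le8\delta\varepsilon^3L$. Dividing by $\delta$, we obtain
\[
\sgn(\lambda)\big(F(l+1)-F(l)-2\beta_Sl\big)\le CL\mu_S\rho^2 .
\]
Sum this over $0\le l<L$, and separately over $-L\le l<0$:
\begin{align*}
\sgn(\lambda)\big(F(L)-F(0)-\beta_SL(L-1)\big)&\le CL^2\mu_S\rho^2,\\
\sgn(\lambda)\big(F(0)-F(-L)+\beta_SL(L+1)\big)&\le CL^2\mu_S\rho^2 .
\end{align*}
Here $|\beta_S|\le C\rho^2$, $1/L\le\varepsilon$ and $F(0)\le C\varepsilon^2L^2\rho^2$. Also $F(\pm L)=L^2\big(M_S(L)+O(\varepsilon\rho^2)\big)$, by the bound on $D_k$ and, for the minus sign, a shift of the window by $L$. The two inequalities thus bound $M_S(L)-\beta_S$ from opposite sides. This proves \eqref{key}.

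\vskip1mm
{\it (b) Passing to the next window.} Suppose that $S$ and $S/2$ are admissible, and let $L=\lceil\delta H_S/\varepsilon_S\rceil$. Halving $S$ divides $H/\varepsilon$ by $2^{7/4}<4$, so \eqref{key} applies to this $L$ in both windows. Since $q_{k+L}-q_k=p_{k+L}-p_k+D_{k+L}-D_k$, \eqref{win} gives
\[
E_k(L)=2\|p_{k+L}-p_k\|^2+O(\mu_SL^2\rho^2)\qquad(k\in I_S\cup I_{S/2}).
\]
For $k\in I_S$ and $j\in I_{S/2}$ we have $k<j\le N-2L$, so \eqref{C} gives $E_j(L)\le E_k(L)+C\mu_SL^2\rho^2$. Averaging, we get $M_{S/2}(L)\le M_S(L)+C\mu_S\rho^2$. By \eqref{key} and $\mu_{S/2}\le4\mu_S$,
\[
\beta_{S/2}\le\beta_S+C\mu_S\rho^2 .
\]
Put $L_*=\lceil\delta H_{S_*}/\varepsilon_{S_*}\rceil$. Iterating, and using \eqref{mu} and \eqref{key}, we obtain
\begin{equation}\label{chain}
M_{S_*}(L_*)\le\beta_{S_0}+C\eta\rho^2 .
\end{equation}

{\it (c) The first and last windows.} By \eqref{win}, $\av_{S_0}\|W_k\|^2\le8\Gamma_N/(S_0H_{S_0})$, and $S_0H_{S_0}=\eta^{12}N^2$. Therefore
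\begin{equation}\label{first}
|\beta_{S_0}|\le\frac{C\rho\sqrt{\Gamma_N}}{\eta^6\delta N}\le\eta\rho^2+\frac{C\eta^{-13}\Gamma_N}{\delta^2N^2}.
\end{equation}
In the last window, $L_*^2/S_*\le4\delta^2H_{S_*}\varepsilon_{S_*}^2\le16\eta$ and $H_{S_*}/S_*\le\eta$. So \eqref{B} gives
\begin{gather*}
\av_{S_*}\Big\|u_k-\frac{p_{k+L_*}-p_k}{L_*}\Big\|^2\le\frac{L_*^2}{S_*}\sum_{k\in I^+_{S_*}}\|u_{k+1}-u_k\|^2\le C\eta\rho^2,\\
\av_{S_*}\|u_k-v_k\|^2\le C\frac{H_{S_*}}{S_*}\rho^2\le C\eta\rho^2 .
\end{gather*}
By \eqref{A} it follows that $\rho_{2N}^2\le C\av_{S_*}e_k^2\le CM_{S_*}(L_*)+C\eta\rho^2$. Together with \eqref{chain}, \eqref{first} and $N\le\delta^2N^2$, this proves \eqref{gain}.

\vskip2mm
{\bf Step 6. Summation over the blocks.} Fix $\eta$ so that the coefficient $C\eta$ in \eqref{gain} is at most $1/8$. The numbers $Z_N=(N+\delta^2N^2)\rho_N^2$ then satisfy
\[
Z_{2N}\le\tfrac12Z_N+C\Gamma_N .
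\]
By \eqref{easy} and \eqref{sum}, $Z_2\le CR^2$ and $\sum_N\Gamma_N\le CR^2$, where $N$ runs over the powers of two. Hence $\sum_NZ_N\le CR^2$. If step $n$ belongs to cycle $k$ and $N/2\le k<N$, then $n<2mN$. Lemma \ref{L1}(iii), \eqref{conv} and \eqref{A} give
\[
\res(x_{n+1})\le\frac{\sigma_k}{\tmin}\le\frac{C\rho_N}{\tmax}\le\frac{C\sqrt{Z_N}}{\tmax\,(\sqrt n+\delta n)} .
\]
Since $Z_N\le CR^2$ and $Z_N\to0$, both rate statements follow.
\end{proof}

We turn to the lower bound, which does not need periodicity. For positive step sizes define
\begin{equation}\label{Lam}
\Lambda_n=\max_{\mathcal I}\bigg(\sum_{I\in\mathcal I}\Big(\sum_{j\in I}(-1)^j\tau_j\Big)^2\bigg)^{1/2},
\end{equation}
where $\mathcal I$ runs over all families of disjoint integer intervals in $\{1,\dots,n\}$. This is the $2$-variation of the alternating partial sums of $\{\tau_j\}$.

\begin{theorem}\label{T2}
Let $\tau_1,\dots,\tau_n>0$ and $\omega=1/(2\Lambda_n)$. On $\HH=\mathbb C=\mathbb R^2$ take $Ax=i\omega x$, $B=0$ and $x_0=x_1=1$, so that $R=1$. Then for all $\theta_1,\dots,\theta_n\in[0,1]$ the iterates of \eqref{IL} satisfy
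\[
\min_{k\le n+1}\res(x_k)\ge\frac3{8\Lambda_n}.
\]
\end{theorem}

\begin{proof}
The iteration reads $x_{k+1}=(1+i\omega\tau_k)^{-1}\big(\theta_kx_k+(1-\theta_k)x_{k-1}\big)$. We compare $x_k$ with $e^{-i\omega s_k}$, where
\[
s_0=s_1=0,\qquad\bar s_k=\theta_ks_k+(1-\theta_k)s_{k-1},\qquad s_{k+1}=\bar s_k+\tau_k .
\]
The inequality $|e^{it}-1-it|\le t^2/2$ gives $|(1+it)^{-1}-e^{-it}|\le t^2/2$ and
\[
\big|\theta_ke^{-i\omega s_k}+(1-\theta_k)e^{-i\omega s_{k-1}}-e^{-i\omega\bar s_k}\big|\le\tfrac12\omega^2\theta_k(s_k-s_{k-1})^2 .
\]
By induction,
\begin{equation}\label{phase}
|x_{k+1}-e^{-i\omega s_{k+1}}|\le\frac{\omega^2}2\sum_{j=1}^k\big(\tau_j^2+\theta_j(s_j-s_{j-1})^2\big).
\end{equation}
Taking singletons in \eqref{Lam} shows that $\sum_{j\le n}\tau_j^2\le\Lambda_n^2$.

For the other sum, put $c_j=(-1)^j(s_{j+1}-s_j)$. Then $c_0=0$ and $c_j=(-1)^j\tau_j+(1-\theta_j)c_{j-1}$. Let $\xi_j$ be independent $\{0,1\}$-valued random variables with means $\theta_j$. Define
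\[
X_0=0,\qquad X_j=(-1)^j\tau_j+(1-\xi_j)X_{j-1},
\]
so that $\mathbb EX_j=c_j$. For each outcome, the numbers $X_{j-1}$ with $\xi_j=1$ are alternating sums over disjoint intervals. By Jensen's inequality and independence,
\[
\sum_{j\le n}\theta_jc_{j-1}^2\le\mathbb E\sum_{j\le n}\xi_jX_{j-1}^2\le\Lambda_n^2 .
\]
The right side of \eqref{phase} is therefore at most $\omega^2\Lambda_n^2=1/4$. Hence $\res(x_k)=\omega|x_k|\ge3\omega/4$ for $k\le n+1$.
\end{proof}

The operator in Theorem \ref{T2} does not depend on the weights, so the bound also covers weights chosen adaptively. We can now answer Question 1.1. For given $\gamma$ and $\{\tau_j\}$, let
\[
\mathcal E_n(\tau)=\inf_{\theta_1,\dots,\theta_n\in[0,1]}\ \sup\ \res(x_{n+1}),
\]
where the supremum is over all $\HH,A,B,x_0,x_1$ satisfying {\bf C1} with $R\le1$.

\begin{theorem}\label{T3}
Under {\bf C2}, for every $n\ge1$,
\[
\frac3{8\tmax\,(\sqrt{2mn}+\delta n)}\le\mathcal E_n(\tau)\le\frac C{\tmax\,(\sqrt n+\delta n)} .
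\]
In particular, $\mathcal E_n(\tau)$ has order $1/n$ if $a\ne b$, and order $n^{-1/2}$ if $a=b$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{upper}. For the lower bound, split an interval $I$ into whole periods and a remainder. This gives
\[
\Big|\sum_{j\in I}(-1)^j\tau_j\Big|\le\tmax\big(\delta|I|+\min\{|I|,2m\}\big)\le\tmax\big(\delta|I|+\sqrt{2m|I|}\big).
\]
By Minkowski's inequality, $\Lambda_n\le\tmax(\delta n+\sqrt{2mn})$. Now apply Theorem \ref{T2}.
\end{proof}

\begin{remark}
(1) Algorithm 3.1 also converges linearly under an error bound, with no change of parameters. Suppose that $\dist(x_n,\Omega)\le K\res(x_n)$ for all $n$. Lemma \ref{L1}(ii) and (iii) and the convexity of $\dist(\cdot,\Omega)$ give
\[
(1+\nu\tmin^2/K^2)\dist(x_{n+1},\Omega)^2\le\max\{\dist(x_n,\Omega)^2,\dist(x_{n-1},\Omega)^2\}.
\]
Halpern's iteration with its optimal weights does not have this property, even for the zero map.

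(2) We have not used the convergence theorems of \cite{TZ}. The weak convergence theorem there is stated for all $\theta_n\in[0,1]$ and needs a further hypothesis: for $A=B=0$, $\theta_n\equiv0$ and $x_0\ne x_1$, the iterates oscillate. In Step 1 this is excluded by $\sum\kappa_k=\infty$.
\end{remark}

\section{Applications}

\subsection{Convex Optimization}

Let $\HH_1,\HH_2$ be Hilbert spaces, let $f$ be proper, convex and lower semicontinuous on $\HH_1$, and let $K:\HH_1\to\HH_2$ be bounded and linear. Consider
\[
\min\{f(u):Ku=c\}.
\]
The operator $A(u,v)=(\partial f(u)+K^*v,\ c-Ku)$ is maximal monotone, and $J_\tau^A$ is one step of the proximal method of multipliers. We take $B=0$, so every positive step size is allowed.

\begin{theorem}
Suppose that $A$ has a zero $(u^*,v^*)$. Let $x_n=(u_n,v_n)$ be generated by Algorithm 3.1 with two distinct positive step sizes used alternately. Then $x_n$ converges weakly to a zero of $A$, and
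\[
\|Ku_n-c\|+|f(u_n)-f(u^*)|=o(1/n).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{T1}, $\{x_n\}$ converges weakly, and there are $(g_n,c-Ku_n)\in Ax_n$ of norm $o(1/n)$. The subgradient inequalities at $u^*$ and $u_n$ give
\[
\langle v^*,c-Ku_n\rangle\le f(u_n)-f(u^*)\le\langle g_n,u_n-u^*\rangle+\langle v_n,c-Ku_n\rangle .
\]
Both bounds are $o(1/n)$, since $\{x_n\}$ is bounded.
\end{proof}

\subsection{Variational Inequality Problem}

Let $X\subset\HH$ be nonempty, closed and convex, and let $B$ be $\gamma$-cocoercive. We seek $x^*\in X$ such that $\langle Bx^*,y-x^*\rangle\ge0$ for all $y\in X$. This is \eqref{P} with $A=N_X$, the normal cone operator, and then $T_\tau=P_X(I-\tau B)$.

\begin{theorem}
Suppose that a solution exists. Run Algorithm 3.1 with two distinct step sizes in $(0,2\gamma)$ used alternately. Then $x_n$ converges weakly to a solution, and for every nonempty bounded set $X_0\subset X$,
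\[
\sup_{y\in X_0}\langle Bx_n,x_n-y\rangle\le o(1/n).
\]
\end{theorem}

\begin{proof}
If $g\in Bx_n+N_Xx_n$ and $y\in X$, then $\langle Bx_n,x_n-y\rangle\le\langle g,x_n-y\rangle$. Apply Theorem \ref{T1}.
\end{proof}

\section{Examples}

{\bf Example 5.1} (Patterns). Let $s\ne t$ lie in $(0,2\gamma)$. By Theorem \ref{T3}, the repeating patterns $(s,t)$ and $(s,s,s,t)$ admit the order $1/n$. The pattern $(s,s,t,t)$ admits only $n^{-1/2}$, although it uses each step size as often as $(s,t)$ does. Every pattern of odd length also admits only $n^{-1/2}$, because over two periods each entry occurs once with each parity.

\vskip2mm
{\bf Example 5.2} (Steps in a narrow interval). Fix $\tmax<2\gamma$ and $\epsilon\in[0,1)$. Allow any prescribed steps in $[(1-\epsilon)\tmax,\tmax]$, periodic or not. An alternating sum over an interval $I$ has modulus at most $\tmax(1+\epsilon|I|)$, so $\Lambda_n\le\tmax(\sqrt n+\epsilon n)$. On the other hand, alternating $\tmax$ with $(1-\epsilon/2)\tmax$ gives $\delta\ge\epsilon/4$ and $\tmax/\tmin\le2$. Theorems \ref{T1} and \ref{T2} yield
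\[
\frac3{8\tmax(\sqrt n+\epsilon n)}\le\inf_\tau\mathcal E_n(\tau)\le\frac C{\tmax(\sqrt n+\epsilon n)},
\]
with $C$ depending only on $\tmax/\gamma$. So two alternating values are optimal up to a constant among all step sequences in the interval, and the gain sets in at $n\approx\epsilon^{-2}$.

\vskip2mm
{\bf Example 5.3} (Monotone steps). If $\{\tau_j\}$ is monotone, an alternating sum is bounded by its largest term, so $\Lambda_n^2=\sum_{j\le n}\tau_j^2$. For $B=0$, the plain proximal point method satisfies $\res(x_{n+1})\le R(\sum_{j\le n}\tau_j^2)^{-1/2}$ by \cite{BL}. By Theorem \ref{T2}, no weights in $[0,1]$ improve this guarantee by more than the factor $8/3$.

\vskip2mm
{\bf Example 5.4} (Classical inertia). Suppose that $\alpha_k=\theta_k-1$ satisfies $|\alpha_k|\le\alpha<1$, which includes the parameters of \cite{AA}. Then no step sizes in $(0,\tmax]$ give acceleration. To see this, take $Ax=i\omega x$, $B=0$ and $x_0=x_1=1$, with $\tmax^2\omega^2=(1-\alpha)^3/(9n)$. Put $d_k=x_k-x_{k-1}$, $\phi_k=|x_k|^2$ and $\Phi=\max_{k\le n+1}\phi_k$. Then
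\begin{gather*}
d_{k+1}=\alpha_kd_k-i\omega\tau_kx_{k+1},\\
\phi_{k+1}-\phi_k=\alpha_k(\phi_k-\phi_{k-1})+\alpha_k(1+\alpha_k)|d_k|^2-\omega^2\tau_k^2\phi_{k+1}.
\end{gather*}
For $k\le n$, the first identity gives $|d_k|^2\le\tmax^2\omega^2\Phi/(1-\alpha)^2$. The second then gives $|\phi_{k+1}-\phi_k|\le3\tmax^2\omega^2\Phi/(1-\alpha)^3=\Phi/(3n)$. Hence $\Phi\le3/2$ and $\phi_k\ge1/2$, so
\[
\min_{k\le n+1}\res(x_k)\ge\frac{(1-\alpha)^{3/2}}{5\tmax\sqrt n}.
\]
With $\delta>0$, Algorithm 3.1 therefore has a better worst-case order than all of these methods.

\section{Conclusion}

For the inertial-like method \eqref{IL} with weights in $[0,1]$ we have shown the following.

(i) For periodic steps, the optimal residual has order $1/(\sqrt n+\delta n)$. Acceleration is possible exactly when the odd-numbered and even-numbered steps have different means.

(ii) One explicit sequence of weights, depending only on the period, attains this order at every iteration and gives weak convergence.

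(iii) For arbitrary steps, no weights can guarantee a residual below $3R/(8\Lambda_n)$.

The results concern orders of convergence. We have not optimized the constant in \eqref{upper}, and the value given by the proof is large. We do not know whether $1/\Lambda_n$ is the optimal order for all nonperiodic steps in a compact subset of $(0,2\gamma)$, or whether a monotone sequence of weights can attain the order $1/n$.

\end{document}
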